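\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\var}{\mathrm{var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A spectral analysis of staggered DG approximations of incompressible pipe flow with variable polynomial degrees, and related preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pressure Schur complement of a staggered Discontinuous Galerkin scheme for quasi-1D incompressible flow is studied when the polynomial degrees change from cell to cell and may be unbounded. Inlet and outlet rows are left out, and neighbouring longitudinal degrees have bounded ratio. The interior penalty is either sufficiently large or, for the longitudinally linear scheme in a straight pipe, equal to one. We compute the eigenvalue distribution whenever a weighted variation of the degrees is negligible; the transversal degrees enter through one explicit scalar. For the linear unit-penalty scheme in a straight channel the condition is also necessary. When a common longitudinal degree tends to infinity, one third of the eigenvalues, in an orthonormal pressure basis, cluster at zero. Finally, for equal-order schemes in straight channels and rectangular ducts, a one-mode preconditioner gives condition numbers at most $6/5$ and $36/25$, for every number of cells and all transversal degrees. These constants are sharp.
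\end{abstract}

\noindent\textbf{MSC (2020)} 65F08, 65N30, 15B05, 15A18

\noindent\textbf{Keywords} Staggered Discontinuous Galerkin, variable degree, Schur complement, Toeplitz-like matrices, spectral distribution, preconditioning

\section{Introduction}

The flow in a long pipe can be computed on a grid that subdivides only the axis. The resolution across the section is then supplied by a few modes or by polynomials of high degree, as in hierarchical model reduction \cite{PEV}. Raising the degree is the only transversal refinement available, so it is natural to choose it cell by cell and to let it grow as the grid is refined.

We consider the scheme of Mazza, Semplice, Serra-Capizzano and Travaglia \cite{MSST}. In the Navier--Stokes equations
\[
\rho\big(\partial_t\mathbf u+\nabla\cdot(\mathbf u\otimes\mathbf u)\big)=-\nabla p+\mu\Delta\mathbf u,\qquad \nabla\cdot\mathbf u=0,
\]
it retains only the axial velocity, and it uses Discontinuous Galerkin (DG) elements on staggered grids. Take a straight channel of width $d$, a time step $\Delta t=c\,\Delta x$, longitudinal degree $n_x=1$ and transversal degree $n_y=3$. The central result of \cite{MSST} is that the scaled Schur complement $S_n/\Delta t$ then has the spectral symbol
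\begin{equation}\label{eq:old}
-\frac dc\left(\begin{bmatrix}1&-e^{\ii\theta}\\-e^{-\ii\theta}&1\end{bmatrix}
+\frac{\kappa}{16\mu}\begin{bmatrix}5&3\\3&5\end{bmatrix}\right)
\end{equation}
with $\kappa=5/6$. That paper also finds the symbol of the whole coefficient matrix, and a block circulant preconditioner that produces a weak cluster at $1$.

Its matrix tools were later absorbed in the theory of rectangular Generalized Locally Toeplitz (GLT) sequences \cite{BGMS}, which applies to fixed degrees and variable coefficients. Matrices made of a fixed number of Toeplitz blocks of different lengths are treated in \cite{FAS}, and a related staggered scheme in \cite{DFF}. In these works the size of the symbol does not depend on the position or on the grid. The conclusions of \cite{MSST} single out variable degrees as the hard open case, and we know of no later treatment.

Here we treat variable degrees for the quasi-1D scheme in two and three dimensions. The standing assumptions, stated in \S\ref{sec:discr}, concern the penalty, the ratio of neighbouring longitudinal degrees and the omission of inlet and outlet rows. Under them we prove the following.
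\begin{itemize}
\item If a weighted variation of the degrees is negligible, the spectrum of the Schur complement is described by local symbols of variable size (Theorem~\ref{th:main}). No upper bound on any degree is needed. Formula \eqref{eq:old} is a special case, and $\kappa$ is an explicit function of the transversal degrees.
\item For the scheme leading to \eqref{eq:old}, with arbitrary transversal degrees, the condition is also necessary (Theorem~\ref{th:converse}).
\item If the longitudinal degrees tend to infinity, the distribution in an orthonormal pressure basis has a closed form, with no condition on the variation (Theorem~\ref{th:third}). For equal degrees, one third of the eigenvalues cluster at zero.
\item One transversal mode suffices for preconditioning equal-order schemes, uniformly in the degrees (Theorem~\ref{th:prec}). In a straight channel the circulant preconditioner of \cite{MSST} leaves at most nine outliers (Corollary~\ref{cor:circ}). A bounded number was expected there, but this does not follow from equality of symbols.
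\end{itemize}
Preconditioners for the full Stokes system that are robust in the geometry are studied in \cite{SKKM,XXG}. Our question is different: the geometry is fixed, and we seek the distribution and sharp constants uniformly in the degrees.

The scheme is described in \S\ref{sec:discr}. In \S\ref{sec:prelim} we recall some known facts and prove a result on staggered polynomial projectors. The spectral analysis occupies \S\ref{sec:spectr}, and it is applied to preconditioning in \S\ref{sec:prec}.

\section{Discretization}\label{sec:discr}

Let $\omega=(0,1)^m$, with $m=1$ for a channel and $m=2$ for a duct. The section at abscissa $x$ is $\{R(x)\eta+y_0(x):\eta\in\omega\}$, where the invertible matrix $R$ and the vector $y_0$ are $C^1$ on $[-1,2]$. Its measure is $d(x)=|\det R(x)|$. The pipe is \emph{straight} if $R$ and $y_0$ are constant. With $\rho,\mu,c>0$ fixed, put
\[
h=\Delta x=1/n,\qquad \Delta t=ch,\qquad \gamma=\frac{\rho}{\mu\Delta t},\qquad d_i=d(ih).
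\]
The pressure cells are $\Omega_j=((j-1)h,jh)$, $j=1,\dots,n$. The velocity cells are $\Omega_i^*=((i-\frac12)h,(i+\frac12)h)$, $i=0,\dots,n$. Thus $\Omega_j$ overlaps $\Omega^*_{j-1}$ and $\Omega^*_j$. As in the Toeplitz matrices of \cite[\S4]{MSST}, we leave out the modifications at the inlet and outlet: all cells have length $h$, and discrete functions are extended by zero. All our statements refer to these matrices.

\paragraph{Discrete spaces}
The pressure $p=p(x)$ is a polynomial of degree at most $q_j\ge1$ on $\Omega_j$, so there are $\nu_n=\sum_j(q_j+1)$ pressure unknowns. On $\Omega_i^*$ the velocity has longitudinal degree $k_i\ge1$ and transversal degree $n_{y,i}\ge2$, and also $n_{z,i}\ge2$ if $m=2$. All degrees may depend on $n$. We assume that $r_0^{-1}\le k_i/q_j\le r_0$ on overlapping cells, with $r_0$ fixed.

For $m=1$ let $e_2,e_3,\dots$ be the Gram--Schmidt orthonormalization in $L^2(0,1)$ of the polynomials $\eta^{l-1}(1-\eta)$, $l\ge2$, and let $\Lambda_i=\{2,\dots,n_{y,i}\}$. For $m=2$ take tensor products, and let $\Lambda_i=\{2,\dots,n_{y,i}\}\times\{2,\dots,n_{z,i}\}$. We call the $e_l$ \emph{modes}.

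Let $X$ be the space of functions of $x$ that have degree at most $k_i$ on each $\Omega_i^*$. Let $X_l\subset X$ consist of those that vanish on the cells with $l\notin\Lambda_i$. The velocity space $\mathcal V$ consists of the functions $u$ with
\[
\hat u(x,\eta):=u(x,R(x)\eta+y_0(x))=\sum_l u_l(x)e_l(\eta),\qquad u_l\in X_l .
\]

For each pressure degree that occurs we fix a basis on the reference cell. We require the Gram matrices of these bases and their inverses to be uniformly bounded. This covers Lagrange bases of bounded degree and orthonormal Legendre bases of any degree. We identify $p$ with its coefficient vector, so that $p^Tp$ is comparable with $h^{-1}\|p\|^2$. Norms of functions are $L^2$ norms, and derivatives are taken cell by cell.

\paragraph{Linear system}
Write $\jump{\cdot}$ for the left trace minus the right trace, and $\{\cdot\}$ for their mean. Let $f$ run over the sections at the endpoints of the velocity cells. The symmetric interior penalty form \cite{ABCM}, with the mass term included, and the gradient form are
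\begin{align*}
a(u,v)&=\sum_i\int_{x\in\Omega_i^*}(\nabla u\cdot\nabla v+\gamma uv)
+\sum_f\int_f\Big(\frac{\alpha_f}h\jump u\jump v-\{\partial_xu\}\jump v-\{\partial_xv\}\jump u\Big),\\
b(u,p)&=\sum_j\int_{x\in\Omega_j}u\,p'-\sum_{i=0}^n\int_{x=ih}u\jump p .
\end{align*}
The integrals are over the physical pipe. The penalty $\alpha_f$ is $\sigma$ times the square of the largest degree $k_i$ adjacent to $f$. We always assume one of two settings.
\begin{itemize}
\item[\textbf{P1}] The constant $\sigma$ is fixed and at least $\sigma_0$, where $\sigma_0\ge1$ depends only on the geometry (Lemma~\ref{lem:stab}).
\item[\textbf{P2}] The pipe is straight, $k_i=q_j=1$, $\sigma=1$, and the pressure basis is the Lagrange basis at the endpoints. This is the setting of \cite[\S4]{MSST}, with free transversal degrees.
\end{itemize}

Let $A,B$ be the matrices of $a,b$, and define the symmetric matrix $J$ by $p^TJp=\sum_{i=0}^nd_i\jump p(ih)^2$. Convection is explicit, and the coefficient matrix of a time step is
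\[
\mathcal A=\begin{bmatrix}N&G\\D&E\end{bmatrix}=\begin{bmatrix}\mu\Delta t\,A&\Delta t\,B\\B^T&-hJ\end{bmatrix}.
\]
Its Schur complement $S_n=E-DN^{-1}G$ satisfies
\[
\frac1{\Delta t}S_n=-\frac1cH_n,\qquad H_n:=J+\frac1\mu T,\qquad T:=\frac1hB^TA^{-1}B .
\]

Below, $C$ denotes constants that may depend on the geometry, on $\rho,\mu,c,\sigma,r_0$ and on the bounds for the pressure bases. They do not depend on $n$ or on the degrees. Further dependences are shown by subscripts.

\section{Preliminaries}\label{sec:prelim}

Subsections \ref{sub:distr} and \ref{sub:leg} collect known results. Subsection \ref{sub:new} contains the tool needed for large longitudinal degrees.

\subsection{Spectral distribution and Schur complements}\label{sub:distr}

Let $Y_n$ be Hermitian of order $\nu_n$, and let $\mathscr Y(x,\theta)$ be Hermitian of order $s$. We write $\{Y_n\}_n\sim_\lambda\mathscr Y$ if
\[
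\frac1{\nu_n}\tr F(Y_n)\longrightarrow\frac1{2\pi s}\int_0^1\!\!\int_{-\pi}^{\pi}\tr F(\mathscr Y(x,\theta))\dd\theta\dd x
\qquad\text{for all }F\in C_c(\R).
\]
By uniform approximation, relations of this type need only be proved for real $F\in C^1_c(\R)$.

\begin{lemma}\label{lem:pert}
Let $F\in C_c^1(\R)$, and let $Y,Y'$ be Hermitian of order $\nu$. Then $|\tr F(Y)-\tr F(Y')|$ is bounded by each of the following:
\begin{itemize}
\item[(a)] $C_F\rank(Y-Y')$;
\item[(b)] $C_F\|Y-Y'\|_1$, where $\|\cdot\|_1$ is the trace norm;
\item[(c)] $C_F\varepsilon\nu$, if $Y,Y'\ge0$ and $\pm(Y'-Y)\le\varepsilon(Y+I)$ with $\varepsilon\le\frac12$.
\end{itemize}
Deleting $r$ rows and the corresponding columns changes $\tr F(Y)$ by at most $C_Fr$.
\end{lemma}

\begin{proof}
Part (a) and the last claim follow from interlacing, and (b) from Lidskii's inequality \cite[Ch.~III]{Bhatia}. In (c) the minimax principle gives $|\lambda_i(Y')-\lambda_i(Y)|\le\varepsilon(\lambda_i(Y)+1)$. Moreover $\lambda_i(Y)\le C_F$ if either eigenvalue lies in the support of $F$.
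\end{proof}

Given a symmetric positive definite form $a_1$ on $X$, a bilinear form $b_1$ and a subspace $Y\subset X$, define the symmetric matrix $T[Y]$ by
\begin{equation}\label{eq:TY}
p^TT[Y]p=\frac1h\max_{0\ne\phi\in Y}\frac{b_1(\phi,p)^2}{a_1(\phi,\phi)},\qquad T[\{0\}]=0 .
\end{equation}
The matrix $T$ has the same description in terms of $a,b,\mathcal V$. If $Y'\subset Y$, then $T[Y]-T[Y']=T[Y'']$, where $Y''$ is the $a_1$-orthogonal complement of $Y'$ in $Y$. Hence
\begin{equation}\label{eq:restrict}
0\le T[Y]-T[Y']\le T[X],\qquad \rank(T[Y]-T[Y'])\le\dim Y-\dim Y'.
\end{equation}

\subsection{Legendre kernels}\label{sub:leg}

For an interval $I=(x_0,x_1)$ put $\Phi_I(x)=\big(\pi\sqrt{(x-x_0)(x_1-x)}\big)^{-1}$, so that $\int_I\Phi_I=1$. Let $K_k$ be the kernel of the orthogonal projector of $L^2(I)$ onto the polynomials of degree at most $k$.

\begin{theorem}[see \cite{Lub,Szego}]\label{th:sine}
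For every $x\in I$, uniformly for $s,t$ in compact sets,
\[
\lim_{k\to\infty}\frac1kK_k\Big(x+\frac sk,x+\frac tk\Big)=\frac{\sin(\pi\Phi_I(x)(s-t))}{\pi(s-t)} .
\]
\end{theorem}

This is the Legendre case of \cite[Theorem 1.1]{Lub}, combined with the limit $K_k(x,x)/k\to\Phi_I(x)$, which follows from \cite[Theorem 8.21.2]{Szego}. The function $\sin(\pi\phi(s-t))/(\pi(s-t))$ is the kernel of the orthogonal projector $\Pi_\phi$ of $L^2(\R)$ onto the frequencies in $[-\pi\phi,\pi\phi]$. In particular $\Pi_\phi\Pi_{\phi'}=\Pi_{\min(\phi,\phi')}$.

\subsection{A new spectral tool}\label{sub:new}

Define the densities
\[
\Phi^p=q_j\Phi_{\Omega_j}\ \text{ on }\Omega_j,\qquad \Phi^u=k_i\Phi_{\Omega_i^*}\ \text{ on }\Omega_i^*,\qquad \Phi=\min(\Phi^p,\Phi^u).
\]
Let $P$ be the orthogonal projector of $L^2(\R)$ onto the pressure space. Let $Q$ be the one onto the piecewise polynomials of degree at most $k_i-1$ on the cells $\Omega_i^*$. The next result counts the frequencies that both grids resolve, in the spirit of Landau's analysis of time and frequency limiting \cite{Landau}.

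\begin{theorem}\label{th:proj}
Let $\min_jq_j\to\infty$. Let $\beta_n$ be constant on each $\Omega_i^*$, with $0\le\beta_n\le C$, and let $Y_n$ be the restriction of $P\beta_nQP$ to the range of $P$. Then, for continuous $F$,
\[
\tr F(Y_n)=\int_0^1\big(\Phi\,F(\beta_n)+(\Phi^p-\Phi)F(0)\big)\dd x+o(\nu_n).
\]
\end{theorem}

\begin{proof}
Since $\beta_n$ commutes with $Q$, we have $0\le Y_n\le C$. It therefore suffices to take $F(t)=t^r$. The case $r=0$ holds because $\int_0^1\Phi^p=\nu_n-n$ and $n=o(\nu_n)$.

Let $r\ge1$, and let $K^x$ be the reproducing kernel of the pressure space at $x$. Then $\tr Y_n^r=\int_0^1\langle Y_n^rK^x,K^x\rangle\dd x$. So it is enough to show that, for every choice of indices $j=j(n)$,
\begin{equation}\label{eq:cell}
\frac1{q_j}\int_{\Omega_j}\big|\langle Y_n^rK^x,K^x\rangle-\beta_n(x)^r\Phi(x)\big|\dd x\longrightarrow0 .
\end{equation}
This expression is invariant under affine changes of $x$, so we take $\Omega_j=(0,1)$ and write $q=q_j$. Passing to subsequences, we may assume that $k_{j-1}/q$, $k_j/q$ and the two values of $\beta_n$ on $\Omega_j$ converge. Fix $x\in(0,1)\setminus\{\frac12\}$, and let $\phi,\phi',\beta$ be the limits of $\Phi^p(x)/q$, $\Phi^u(x)/q$ and $\beta_n(x)$.

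Consider the unitary dilation $(Wv)(s)=q^{-1/2}v(x+s/q)$. By Theorem~\ref{th:sine}, tested on compactly supported functions, $WPW^*\to\Pi_\phi$ and $WQW^*\to\Pi_{\phi'}$ weakly. All these operators are orthogonal projectors, so the convergence is strong. Also $W\beta_nW^*\to\beta I$ strongly.

The functions $q^{-1/2}WK^x$ converge locally uniformly to $v_\phi(s)=\sin(\pi\phi s)/(\pi s)$. Their squared norms $K^x(x)/q$ converge to $\phi=\|v_\phi\|^2$, so they converge in $L^2(\R)$. Therefore
\[
q^{-1}\langle Y_n^rK^x,K^x\rangle\longrightarrow\beta^r\langle\Pi_{\min(\phi,\phi')}v_\phi,v_\phi\rangle=\beta^r\min(\phi,\phi').
\]
Thus the integrand in \eqref{eq:cell}, divided by $q$, tends to zero almost everywhere. It is bounded by $C^r(K^x(x)/q+\Phi_{(0,1)}(x))$. This majorant converges pointwise to $2C^r\Phi_{(0,1)}$, and its integral converges to $2C^r$. The generalized dominated convergence theorem gives \eqref{eq:cell}.
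\end{proof}

\section{Spectral analysis}\label{sec:spectr}

\subsection{Spectral study of the blocks}

\paragraph{Transversal weights}
Put $w_l=\int_\omega e_l$ and $\kappa_i=\sum_{l\in\Lambda_i}w_l^2$. Thus $\kappa_i$ is the squared norm of the projection of the constant $1$ onto the modes of the $i$-th cell.

\begin{lemma}\label{lem:kappa}
We have $\kappa_i=\varkappa(n_{y,i})$ if $m=1$, and $\kappa_i=\varkappa(n_{y,i})\varkappa(n_{z,i})$ if $m=2$, where
\[
\varkappa(r)=1-\frac2{(r'+1)(r'+2)},\qquad r'=2\lfloor r/2\rfloor .
\]
In particular $\sum_lw_l^2=1$ and $\kappa_i\ge(5/6)^m$.
\end{lemma}

\begin{proof}
It suffices to treat $m=1$. Let $\mathsf P_s$ be the Legendre polynomials on $(0,1)$, with $\mathsf P_s(1)=1$, and put $K=\sum_{s\le r,\ s\text{ even}}(2s+1)\mathsf P_s$. Then $\int_0^1Kv=\frac12(v(0)+v(1))$ for $\deg v\le r$, and $K(0)=K(1)=\frac12(r'+1)(r'+2)$. Hence the projection of $1$ onto the span of $e_2,\dots,e_r$ is $1-K/K(1)$. The remainder has squared norm $1/K(1)$.
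\end{proof}

\paragraph{Viscous and gradient operators}
On $X$ define
\begin{align*}
a_1(\phi,\psi)&=\int d\,(\phi'\psi'+\gamma\phi\psi)\dd x+\sum_fd\,\Big(\frac{\alpha_f}h\jump\phi\jump\psi-\{\phi'\}\jump\psi-\{\psi'\}\jump\phi\Big),\\
b_1(\phi,p)&=\int d\,\phi p'\dd x-\sum_id_i\,\phi(ih)\jump p(ih)=-\int(d\,\phi)'p\dd x+\sum_fd\,\jump\phi\,p .
\end{align*}
The last equality is integration by parts. From now on $T[Y]$ refers to these forms. We write $\bar a,\bar b,\bar J,\bar T[Y]$ for $a_1,b_1,J,T[Y]$ with $d\equiv1$ and $\gamma=0$.

In reference coordinates,
\[
\partial_xu=\partial_x\hat u-\mathbf t\cdot\nabla_\eta\hat u,\qquad \nabla_yu=R^{-T}\nabla_\eta\hat u,\qquad \mathbf t=R^{-1}(R'\eta+y_0').
\]
Let $a_0$ be the form obtained from $a$ by dropping all terms that contain $\nabla_\eta$. Then
\[
a_0(u,v)=\sum_la_1(u_l,v_l),\qquad b(u,p)=\sum_lw_l\,b_1(u_l,p).
\]

In setting \textbf{P2} the forms are explicit. Let $\phi_i,p_j\in\R^2$ collect the endpoint values on the cells, and put $\xi_j=\phi_j-\phi_{j-1}$. To evaluate $\bar a$, assign half of the term $\int\phi'^2$ of each cell to each of its endpoints and complete the squares. Together with a direct integration for $\bar b$, this gives
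\begin{equation}\label{eq:P2}
\bar a(\phi,\phi)=\frac1{2h}\sum_{j=0}^{n+1}|\xi_j|^2,\qquad
\bar b(\phi,p)=-\sum_{j=1}^n\xi_j^Tg\,p_j,\qquad g=\frac18\begin{bmatrix}3&1\\1&3\end{bmatrix}.
\end{equation}
These are the longitudinal factors of the matrices in \cite[\S4.1]{MSST}.

For large transversal degrees the form $a-a_0$ is not small. It is small, however, as soon as one of its two arguments contains only low modes.

\begin{lemma}\label{lem:stab}
There is $\sigma_0\ge1$, depending only on the geometry, such that in both settings $a,a_1,\bar a$ are positive definite and the following hold.
\begin{itemize}
\item[(i)] $a_0(v,v)\le Ca(v,v)$ for $v\in\mathcal V$.
\item[(ii)] $|b_1(\phi,p)|\le Ca_1(\phi,\phi)^{1/2}\|p\|$ and $|\bar b(\phi,p)|\le C\bar a(\phi,\phi)^{1/2}\|p\|$. Hence $\|T[X]\|,\|\bar T[X]\|\le C$.
\item[(iii)] If $u\in\mathcal V$ contains only modes from a finite set $\Lambda$, then for all $v\in\mathcal V$
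\[
|a(u,v)-a_0(u,v)|\le C_\Lambda h^{1/2}a_0(u,u)^{1/2}a(v,v)^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Assume \textbf{P1}, and put
\[
\tn v^2=\|\partial_x\hat v\|^2+\|\nabla_\eta\hat v\|^2+\gamma\|\hat v\|^2+\sum_f\frac{\alpha_f}h\|\jump{\hat v}\|^2,\qquad
|\phi|_*^2=\|\phi'\|^2+\sum_f\frac{\alpha_f}h\jump\phi^2 .
\]
Let $z$ be a polynomial of degree at most $k$, with values in a Hilbert space, on a closed interval of length $h$. Its Legendre expansion gives
\begin{equation}\label{eq:inverse}
\|z(x)\|^2\le(k+1)^2h^{-1}\textstyle\int\|z\|^2 .
\end{equation}
Consequently
\begin{equation}\label{eq:trace}
\sum_f\frac h{\alpha_f}\|\{z\}\|^2\le\frac C\sigma\|z\|^2\qquad\text{for }z=\hat v,\ \partial_x\hat v,\ \nabla_\eta\hat v .
\end{equation}
The sum of the volume and penalty terms of $a(v,v)$ is comparable with $\tn v^2$. By \eqref{eq:trace} the other terms are at most $C\sigma^{-1/2}\tn v^2$ in modulus. These constants depend only on the geometry. So, for $\sigma\ge\sigma_0$, and by the same argument for $a_1$ and $\bar a$,
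\begin{equation}\label{eq:coercive}
a(v,v)\asymp\tn v^2,\qquad a_1(\phi,\phi)\asymp|\phi|_*^2+\gamma\|\phi\|^2,\qquad \bar a(\phi,\phi)\asymp|\phi|_*^2 .
\end{equation}
This gives (i). Part (ii) follows from the second expression for $b_1$, from \eqref{eq:inverse} applied to $p$, and from $q_j\le r_0k_j$.

For (iii), note that $\gamma^{-1/2}=Ch^{1/2}$, so that
\[
\|\nabla_\eta\hat u\|\le C_\Lambda\|\hat u\|\le C_\Lambda h^{1/2}a_0(u,u)^{1/2}.
\]
With \eqref{eq:trace}, this bounds every term of $a-a_0$ that contains $\nabla_\eta\hat u$. The two remaining terms have the integrands $-d\,\partial_x\hat u\;\mathbf t\cdot\nabla_\eta\hat v$ in the cells and $d\,\jump{\hat u}\,\mathbf t\cdot\nabla_\eta\{\hat v\}$ on the faces. Since $\hat v$ vanishes on $\partial\omega$, we may integrate by parts in $\eta$. For $z$ in the span of the modes of $\Lambda$ we have $\|\operatorname{div}_\eta(\mathbf tz)\|\le C_\Lambda\|z\|$. Using \eqref{eq:trace} again, both terms are at most $C_\Lambda a_0(u,u)^{1/2}\|\hat v\|$. Finally, $\|\hat v\|\le Ch^{1/2}a(v,v)^{1/2}$.

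In setting \textbf{P2} we have $\mathbf t=0$, and $a-a_0$ is the nonnegative form $d\iint R^{-T}\nabla_\eta\hat u\cdot R^{-T}\nabla_\eta\hat v$. Definiteness, (i) and (ii) follow from \eqref{eq:P2}. Since $a_0(u,u)\ge\gamma d\|\hat u\|^2$, part (iii) follows from the Cauchy--Schwarz inequality.
\end{proof}

\paragraph{Local symbols}
On the infinite grid with all longitudinal degrees equal to $k$, the matrices of $h\bar a$ and $\bar b$, and the matrix $\bar J$, are banded block Laurent matrices independent of $h$. Let $\mathscr L_k,\mathscr G_k,\mathscr J_k$ be their symbols, of order $k+1$. They represent the forms, computed over one cell, on functions that are multiplied by $e^{-\ii\theta}$ when $x$ increases by $h$.

Relations \eqref{eq:P2}, \eqref{eq:coercive} and Lemma~\ref{lem:stab}(ii) hold for $\bar a,\bar b$ on such functions, with the same proofs. Hence, for $\theta\notin2\pi\mathbb Z$, we have $\mathscr L_k(\theta)>0$ and $\|\mathscr G_k^*\mathscr L_k^{-1}\mathscr G_k\|\le C$. We set
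\[
\mathscr H_k(\theta;\kappa)=\mathscr J_k(\theta)+\frac\kappa\mu\,\mathscr G_k(\theta)^*\mathscr L_k(\theta)^{-1}\mathscr G_k(\theta).
\]
In setting \textbf{P2}, \eqref{eq:P2} gives
\[
\mathscr G_1^*\mathscr L_1^{-1}\mathscr G_1=\Gamma:=2g^2=\frac1{16}\begin{bmatrix}5&3\\3&5\end{bmatrix},
\]
and $-\frac dc\mathscr H_1(\theta;\kappa)$ is the matrix \eqref{eq:old}.

\subsection{Spectral study of the Schur complement}

We first replace $T$ by a convex combination of one-dimensional Schur complements,
\[
T_0:=\sum_lw_l^2\,T[X_l].
\]
Since the weights sum to one, estimates for $T_0$ in the trace norm will not depend on the number of modes.

\begin{theorem}\label{th:red}
There is a sequence $\varepsilon_n\to0$, independent of all the degrees, such that
\[
-\varepsilon_nT[X]\le T-T_0\le\varepsilon_nT[X].
\]
In particular $\|T-T_0\|\to0$.
\end{theorem}

\begin{proof}
Fix $p$ and put $t=h\,p^TT[X]p$. Then $|b_1(\phi,p)|^2\le t\,a_1(\phi,\phi)$ on $X$, and hence $|b(v,p)|^2\le t\,a_0(v,v)$ on $\mathcal V$. Define $u\in\mathcal V$ and $z_l\in X_l$ by
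\[
a(u,v)=b(v,p)\quad(v\in\mathcal V),\qquad a_1(z_l,\phi)=b_1(\phi,p)\quad(\phi\in X_l).
\]
Then $b(u,p)=h\,p^TTp$ and $a_1(z_l,z_l)=b_1(z_l,p)=h\,p^TT[X_l]p\le t$.

Given a finite set $\Lambda$, put $\tau=\sum_{l\notin\Lambda}w_l^2$ and $\hat u^\Lambda=\sum_{l\in\Lambda}w_lz_le_l$. Then $u^\Lambda\in\mathcal V$ and $a_0(u^\Lambda,u^\Lambda)\le t$. For $v\in\mathcal V$,
\[
a(u-u^\Lambda,v)=\sum_{l\notin\Lambda}w_lb_1(v_l,p)-(a-a_0)(u^\Lambda,v).
\]
By Lemma~\ref{lem:stab}, the right-hand side is at most $\epsilon\,t^{1/2}a(v,v)^{1/2}$, where $\epsilon=C\tau^{1/2}+C_\Lambda h^{1/2}$. Taking $v=u-u^\Lambda$ gives $a(v,v)\le\epsilon^2t$. Hence $|b(u,p)-b(u^\Lambda,p)|\le C\epsilon t$.

Moreover $|b(u^\Lambda,p)-h\,p^TT_0p|\le\tau t$. The claim therefore holds with $\varepsilon_n=\inf_\Lambda(C\epsilon+\tau)$. This tends to zero because $\tau$ can be made arbitrarily small.
\end{proof}

\paragraph{Degrees of small variation}
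Call $\Omega_j$ \emph{regular} if $k_{j-1}=q_j=k_j$. With $\triangle$ denoting symmetric difference, put
\[
\delta_j=\begin{cases}\sum_{l\in\Lambda_{j-1}\triangle\Lambda_j}w_l^2&\text{if $\Omega_j$ is regular},\\1&\text{otherwise},\end{cases}
\qquad\quad \var_n=\frac1{\nu_n}\sum_{j=1}^n(q_j+1)\,\delta_j .
\]
For a channel with one common longitudinal degree, $\var_n=\frac1n\sum_j|\kappa_j-\kappa_{j-1}|$.

\begin{theorem}\label{th:main}
Assume \textbf{P1} or \textbf{P2}. If $\var_n\to0$, then for every $F\in C_c(\R)$
\begin{equation}\label{eq:main}
\tr F(H_n)=\sum_{j=1}^n\frac1{2\pi}\int_{-\pi}^\pi\tr F\big(d_j\mathscr H_{q_j}(\theta;\kappa_j)\big)\dd\theta+o(\nu_n).
\end{equation}
\end{theorem}

\begin{proof}
Let $F\in C^1_c(\R)$. By Theorem~\ref{th:red} and Lemma~\ref{lem:pert}(b) we may replace $T$ by $T_0$. We then cut the pipe and freeze the coefficients, as is usual for locally Toeplitz matrices \cite{Tilli}, but we do so mode by mode. Fix an integer $L$.

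\emph{Step 1: cutting.} Partition the pressure cells into segments. Each irregular cell is a segment. Each maximal run of regular cells is divided into segments of $L$ cells and at most one shorter segment. The cells of a segment $U$ have a common degree $q_U$. A maximal run is either the whole pipe or adjacent to an irregular cell of comparable degree. Therefore
\[
\sum_U(q_U+1)\le\zeta\nu_n,\qquad
\zeta:=\frac1L+\frac1n+\frac C{\nu_n}\sum_{j\text{ irregular}}(q_j+1)\le\frac1L+\frac1n+C\var_n .
\]
Call a velocity cell \emph{interior} to $U$ if it overlaps two cells of $U$. Call it \emph{cut} if it is interior to no segment. Let $X_U\subset X$ be the space of functions supported on the interior cells of $U$.

The cut cells carry at most $C\zeta\nu_n$ dimensions of $X$. Remove them from every $X_l$, and remove from $J$ the jumps at their centres. The change in $J$ has rank at most $C\zeta\nu_n$. By \eqref{eq:restrict}, Lemma~\ref{lem:stab}(ii) and $\sum w_l^2=1$, the change in $T_0$ has trace norm at most $C\zeta\nu_n$. Since $a_1$ couples only adjacent cells, the new matrix is block diagonal, with blocks
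\[
H_U=J_U+\frac1\mu\sum_lw_l^2\,T[X_l\cap X_U].
\]
Here $J_U$ contains the jumps inside $U$, and all matrices are restricted to the pressures on $U$. Irregular segments contribute at most $C_F\zeta\nu_n$ to either side of \eqref{eq:main}.

\emph{Step 2: freezing.} Let $U$ be a segment of $\ell\le L$ regular cells. Let $j_0$ be its first index, and put $k=q_U$ and $\delta_U=\sum_{j\in U}\delta_j$. The modes that belong to some but not all of the sets $\Lambda_j$, $j\in U$, have total weight at most $\delta_U$. Hence
\begin{equation}\label{eq:freezemodes}
\Big\|\sum_lw_l^2T[X_l\cap X_U]-\kappa_{j_0}T[X_U]\Big\|\le C\delta_U,\qquad |\kappa_j-\kappa_{j_0}|\le\delta_U\quad(j\in U).
\end{equation}

For $\phi\in X_U$ we have the Poincar\'e inequality $\|\phi\|\le CLh\,\bar a(\phi,\phi)^{1/2}$. It follows by summing increments from the left end of $U$, using \eqref{eq:coercive} or \eqref{eq:P2}. Also $\gamma h^2=Ch$. On $U$ we have $|d-d_{j_0}|\le CLh$, and $d$ is constant in setting \textbf{P2}. Thus
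\[
|a_1(\phi,\phi)-d_{j_0}\bar a(\phi,\phi)|\le C_Lh\,\bar a(\phi,\phi),\qquad
|b_1(\phi,p)-d_{j_0}\bar b(\phi,p)|\le C_Lh\,\bar a(\phi,\phi)^{1/2}\|p\| .
\]
By \eqref{eq:TY} and Lemma~\ref{lem:stab}(ii), for large $n$,
\begin{equation}\label{eq:freeze}
\|T[Y]-d_{j_0}\bar T[Y]\|\le C_Lh\qquad\text{for every subspace }Y\subset X_U .
\end{equation}
In addition $\pm(J_U-d_{j_0}\bar J_U)\le C_Lh\,\bar J_U$. By Lemma~\ref{lem:pert}(b,c), replacing $H_U$ by
\[
\bar H_U=d_{j_0}\big(\bar J_U+\mu^{-1}\kappa_{j_0}\bar T[X_U]\big)
\]
changes $\tr F$ by at most
\begin{equation}\label{eq:cost}
C_F\,\ell(k+1)(\delta_U+C_Lh).
\end{equation}

\emph{Step 3: closing the segment.} Let $0<\psi<2\pi$. Consider the functions of degree $k$ on the infinite grids that are multiplied by $e^{-\ii\psi}$ when $x$ increases by $\ell h$. Compute $\bar a,\bar b,\bar J$ over one period, and form the analogue $\bar H_U^\psi$ of $\bar H_U$. The discrete Fourier transform makes it unitarily similar to
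\[
\bigoplus_{r=0}^{\ell-1}d_{j_0}\mathscr H_k\Big(\frac{\psi+2\pi r}{\ell};\kappa_{j_0}\Big).
\]
Removing one velocity cell and the pressure jump at its centre gives back $\bar H_U$. By \eqref{eq:restrict}, $\rank(\bar H_U^\psi-\bar H_U)\le k+2$. Apply Lemma~\ref{lem:pert}(a) and average over $\psi$:
\[
\Big|\tr F(\bar H_U)-\frac\ell{2\pi}\int_{-\pi}^\pi\tr F\big(d_{j_0}\mathscr H_k(\theta;\kappa_{j_0})\big)\dd\theta\Big|\le C_F(k+1).
\]
In the $\ell$ copies of the integral we replace $(d_{j_0},\kappa_{j_0})$ by $(d_j,\kappa_j)$, $j\in U$. By \eqref{eq:freezemodes} and Lemma~\ref{lem:pert}(b,c), the cost is again of the form \eqref{eq:cost}.

Summing over the segments, the error in \eqref{eq:main} is at most $C_F\nu_n(\varepsilon_n+\zeta+L\var_n+C_Lh)$. Let $n\to\infty$ and then $L\to\infty$.
\end{proof}

In the next statement $\varkappa(\infty)=1$, and data indexed by $j$ are viewed as step functions on the cells $\Omega_j$.

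\begin{corollary}\label{cor:symbol}
Let $k_i=q_j=k$ be fixed. Suppose that $1/n_{y,j}$ converges in measure to $1/n_y(x)$, where $n_y:[0,1]\to\{2,3,\dots,\infty\}$, and likewise for $n_z$ if $m=2$. Put $\kappa=\varkappa(n_y)$ if $m=1$, and $\kappa=\varkappa(n_y)\varkappa(n_z)$ if $m=2$. Then
\[
\Big\{\frac1{\Delta t}S_n\Big\}_n\sim_\lambda-\frac{d(x)}c\,\mathscr H_k(\theta;\kappa(x)).
\]
\end{corollary}

\begin{proof}
The step functions $\varkappa(n_{y,j})$ converge in $L^1$. By continuity of translations in $L^1$,
\[
h\sum_j|\varkappa(n_{y,j})-\varkappa(n_{y,j-1})|\to0,
\]
and the same holds for $n_z$. Since $\delta_j$ is at most the sum of the corresponding increments, $\var_n\to0$. Divide \eqref{eq:main} by $\nu_n=n(k+1)$ and use dominated convergence.
\end{proof}

\begin{remark}
Since $\varkappa(3)=5/6$, we recover \eqref{eq:old}. The factor $\varkappa(2)=5/6$ is the ratio between the constants $175/672$ and $315/1008$ computed in \cite{MSST} in three and two dimensions. If the smallest transversal degree tends to infinity, the corollary holds with $\kappa=1$, however fast and however irregularly the degrees grow.
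\end{remark}

\paragraph{Necessity of the condition}
For the scheme of \cite{MSST}, the second moment of the spectrum detects the variation of the degrees.

\begin{theorem}\label{th:converse}
Assume \textbf{P2} and $m=1$. Then \eqref{eq:main} holds for all $F\in C_c(\R)$ if and only if $\sum_j|\kappa_j-\kappa_{j-1}|=o(n)$.
\end{theorem}

\begin{proof}
Only necessity remains. All cells are regular, so Step 1 above applies with $\zeta=1/L+1/n$, both to $T[\cdot]$ and to $\bar T[\cdot]$. Together with \eqref{eq:freeze} and Theorem~\ref{th:red}, and since $L$ is arbitrary, this gives
\begin{equation}\label{eq:massless}
\Big\|T-d\sum_lw_l^2\bar T[X_l]\Big\|_1=o(n)
\end{equation}
for any choice of the transversal degrees.

Put $I_l=\{i:n_{y,i}\ge l\}$. Let $\mathbf e_0,\dots,\mathbf e_{n+1}$ be the canonical basis of $\R^{n+2}$, and let $P_l$ be the orthogonal projector onto the span of the vectors $\mathbf e_i-\mathbf e_{i+1}$, $i\in I_l$. By \eqref{eq:P2}, $\bar T[X_l]$ is $P_l\otimes\Gamma$ with the first and last block rows and columns deleted.

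Let $Z=\sum_lw_l^2P_l$. The sets $I_l$ are nested, so $\tr(P_lP_{l'})=|I_l\cap I_{l'}|$. Hence
\[
\tr Z=\sum_i\kappa_i,\qquad \tr Z^2=\sum_i\kappa_i^2 .
\]
A maximal run of $r$ consecutive indices in $I_l$ contributes to $P_l$ a diagonal block $I-\frac1{r+1}\mathbf 1\mathbf 1^T$ of order $r+1$. The first superdiagonal of this block has sum $-r/(r+1)\le-\frac12$. Each run has two ends, so
\[
\Xi_n:=-\sum_jZ_{j,j+1}\ge\frac14\sum_{j=1}^n|\kappa_j-\kappa_{j-1}| .
\]

The matrix $\bar J$ has unit diagonal. Its other nonzero entries equal $-1$ and link the two values at each interior pressure interface. All the matrices involved are uniformly bounded, so \eqref{eq:massless} gives
\[
d^{-2}\tr H_n^2=4n+\frac2\mu\Big(\tr\Gamma\sum_j\kappa_j+\frac38\,\Xi_n\Big)+\frac{\tr\Gamma^2}{\mu^2}\sum_j\kappa_j^2+o(n).
\]
On the other hand,
\[
\frac1{2\pi}\int_{-\pi}^\pi\tr\mathscr H_1(\theta;\kappa)^2\dd\theta=4+\frac{2\kappa}\mu\tr\Gamma+\frac{\kappa^2}{\mu^2}\tr\Gamma^2 .
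\]
Choose $F\in C_c(\R)$ with $F(t)=t^2$ on an interval containing all the spectra. Then \eqref{eq:main} forces $\Xi_n=o(n)$.
\end{proof}

For example, if $n_{y,i}$ alternates between $2$ and $4$, then $|\kappa_j-\kappa_{j-1}|=1/10$. The local symbols then do not describe the spectrum.

\paragraph{Large longitudinal degrees}
When each cell carries many unknowns, no condition on the variation is needed.

\begin{theorem}\label{th:third}
Assume \textbf{P1}, let the pressure bases be orthonormal on the reference cell, and let $\min_jq_j\to\infty$. Put $\beta_n=d_i\kappa_i/\mu$ on $\Omega_i^*$. Then, for arbitrary transversal degrees and every $F\in C_c(\R)$,
\[
\tr F(H_n)=\int_0^1\big(\Phi\,F(\beta_n)+(\Phi^p-\Phi)F(0)\big)\dd x+o(\nu_n).
\]
In particular, if $k_i=q_j=k(n)\to\infty$, then
\[
\frac1{\nu_n}\tr F(H_n)=\frac13F(0)+\frac2{3n}\sum_{j=1}^nF\Big(\frac{d_j\kappa_j}\mu\Big)+o(1).
\]
\end{theorem}

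\begin{proof}
Since $n=o(\nu_n)$, we may neglect corrections of rank $O(n)$, of trace norm $O(n)$, or of norm $o(1)$. So we drop $J$ and replace $T$ by $T_0$. Let $Y\subset X$ consist of the functions that vanish at both ends of every velocity cell. Its codimension is $2(n+1)$, so by \eqref{eq:restrict} we may replace each $X_l$ by $X_l\cap Y$.

On $Y$ the face terms vanish and the cells decouple. If $\phi\in Y$ is supported on $\Omega_i^*$, then $\|\phi\|\le h\|\phi'\|$. Hence
\[
a_1(\phi,\phi)=d_i(1+O(h))\|\phi'\|^2,\qquad
b_1(\phi,p)=-d_i\int\phi'p\dd x+O(h)\,\|\phi'\|\,\|p\|_{L^2(\Omega_i^*)} .
\]
Here $\phi'$ ranges over the polynomials of degree at most $k_i-1$ with zero mean. Let $Q_0$ be the orthogonal projector onto the sum of these spaces. Then \eqref{eq:TY} gives
\[
\frac h\mu\sum_lw_l^2\,p^TT[X_l\cap Y]p=\langle\beta_nQ_0p,p\rangle+O(h)\|p\|^2 .
\]
We have $\|p\|^2=h\,p^Tp$ and $\rank(Q-Q_0)=n+1$. Theorem~\ref{th:proj} now proves the first formula.

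For equal degrees, let $th$ be the distance from the nearest pressure interface, $0<t<\frac12$. The two densities are $k/(\pi h\sqrt{t(1-t)})$ and $k/(\pi h\sqrt{1/4-t^2})$. They are exchanged by $t\mapsto\frac12-t$, and the second is the smaller one for $t<\frac14$. So the integral of $\Phi$ over each half cell is
\[
\frac{2k}\pi\int_0^{1/4}\frac{\dd t}{\sqrt{1/4-t^2}}=\frac{2k}\pi\arcsin\frac12=\frac k3 .\qedhere
\]
\end{proof}

\begin{remark}
The values $d_j\kappa_j/\mu$ are bounded away from zero. For equal degrees, therefore, asymptotically exactly one third of the eigenvalues cluster at zero. In particular $\lambda_{\min}(H_n)\to0$, in spite of the pressure penalty. The reason is that polynomials resolve their highest frequencies near the ends of their cell, and on staggered grids the ends of a pressure cell are centres of velocity cells.
\end{remark}

\subsection{Spectral study of the coefficient matrix}

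As in \cite{MSST}, let $\mathcal A_n$ be the symmetric matrix obtained by dividing the pressure columns of $\mathcal A$ by $\Delta t$. Unlike $S_n$, it depends on the velocity basis, and all the modes count equally in its spectrum. Our hypotheses are accordingly stronger.

\begin{proposition}\label{prop:full}
Let $k_i=q_j=k$ be fixed. As velocity basis use the products of the modes with a fixed longitudinal basis on the reference cell. Put $M_n=\sum_{j=1}^n|\Lambda_j|$ and $\Delta_n=\sum_{j=1}^n|\Lambda_{j-1}\triangle\Lambda_j|$. Assume that $\Delta_n=o(M_n)$ and that the largest transversal degree $r_n$ is $o(\sqrt n)$. Then, for $F\in C_c(\R)$,
\[
\tr F(\mathcal A_n)=\sum_{j=1}^n\frac1{2\pi}\int_{-\pi}^\pi\tr F(d_j\mathscr F_j(\theta))\dd\theta+o(M_n),
\]
where
\[
\mathscr F_j=\begin{bmatrix}\mu c\,\mathscr L_k&\sqrt{\kappa_j}\,\mathscr G_k\\ \sqrt{\kappa_j}\,\mathscr G_k^*&-c^{-1}\mathscr J_k\end{bmatrix}\oplus\big(I_{|\Lambda_j|-1}\otimes\mu c\,\mathscr L_k\big).
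\]
\end{proposition}

\begin{proof}
In this proof constants may depend on $k$ and on the longitudinal basis. Markov's inequality in $L^2$ gives $\|\nabla_\eta\hat v\|\le Cr_n^2\|\hat v\|$. So the matrix of $h(a-a_0)$ has norm $O(hr_n^2+h^2r_n^4)=o(1)$. The mass term contributes $O(h)$. We drop both.

Use the segments of Theorem~\ref{th:main}, and put $\Lambda_U=\bigcap_{j\in U}\Lambda_j$. Let $\Delta_U$ be the part of $\Delta_n$ with $j\in U$. Then $|\Lambda_j\setminus\Lambda_U|\le\Delta_U$ for $j\in U$, and $|\Lambda_i|\le M_n/n+\Delta_n$ for every $i$. Delete the unknowns of the cut cells and the jumps at their centres. Inside each $U$, delete also the modes outside $\Lambda_U$. By Lemma~\ref{lem:pert} this changes $\tr F$ by at most
\begin{equation}\label{eq:costA}
C_F(M_n/L+M_n/n+L\Delta_n).
\end{equation}

The remaining matrix is block diagonal. In each block freeze $d$, with an error $O(Lh)$ in norm. Then make an orthogonal change of modes that maps $(w_l)_{l\in\Lambda_U}$ to a positive multiple of the first coordinate vector. Closing the segment as in Step 3 costs $C_F|\Lambda_U|$ and produces the stated symbol, with $\Lambda_U$ in place of $\Lambda_j$. Restoring $\Lambda_j$ for $j\in U$ costs at most $C_FL\Delta_U$. The sum of these two costs over $U$ is again bounded by \eqref{eq:costA}. Freezing and restoring $d$ cost $C_FLhM_n$ in total. Let $n\to\infty$ and then $L\to\infty$.
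\end{proof}

\section{Preconditioning}\label{sec:prec}

The error in Theorem~\ref{th:red} is relative to $T[X]$, so it controls every eigenvalue of a preconditioned matrix. Put
\[
\kappa_-=\sum_{l\in\bigcap_i\Lambda_i}w_l^2\ge(5/6)^m,\qquad \kappa_+=\sum_{l\in\bigcup_i\Lambda_i}w_l^2\le1,\qquad
\widehat H(\kappa)=J+\frac\kappa\mu T[X].
\]
Let $H_n^\flat$ be the matrix $H_n$ of the same scheme with all transversal degrees equal to $2$. Both $\widehat H(\kappa)$ and $H_n^\flat$ are Schur complements of saddle point matrices with one mode, which are banded when ordered cell by cell. For bounded longitudinal degrees their inverses can thus be applied in $O(n)$ operations, whatever the transversal degrees.

In this section we assume $q_j\le k_{j-1}+1$ for all $j$, which holds for equal degrees. Then $H_n$, $H_n^\flat$ and $\widehat H(\kappa)$, $\kappa>0$, are positive definite. Indeed, a null vector $p$ is continuous on $\R$. Since the lowest mode is present in every cell, it also satisfies $\int d\,\phi p'\dd x=0$ for all $\phi\in X$. Suppose that $p$ vanishes to the left of $\Omega_j$. Take $\phi$ supported on $\Omega_{j-1}^*$ and equal there to the polynomial $p'|_{\Omega_j}$. This gives $p=0$ on $\Omega_j$, and by induction $p=0$.

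\begin{theorem}\label{th:prec}
Assume \textbf{P1} or \textbf{P2}, and $q_j\le k_{j-1}+1$. Let the transversal degrees be arbitrary.
\begin{itemize}
\item[(a)] All the eigenvalues of $\widehat H(\kappa_-)^{-1}H_n$ lie in $[1-\varepsilon_n/\kappa_-,\ (\kappa_++\varepsilon_n)/\kappa_-]$. The spectral condition number is thus at most $(6/5)^m+o(1)$. It tends to $1$ if, for each $n$, all cells have the same transversal degrees.
\item[(b)] If the pipe is straight and $R$ is diagonal, then for all $n$ and all $\Delta t,\rho,\mu>0$
\[
H_n^\flat\le H_n\le(6/5)^mH_n^\flat .
\]
The constant $(6/5)^m$ cannot be lowered.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We have $\kappa_-T[X]\le T_0\le\kappa_+T[X]$. Apply Theorem~\ref{th:red}.

(b) The first inequality follows from the inclusion of the velocity spaces. For the second, let $\chi(\eta)=\prod_{s=1}^m6\eta_s(1-\eta_s)$. Then
\[
\int_\omega\chi=1,\qquad \|\chi\|^2=(6/5)^m,\qquad \|\partial_{\eta_s}\chi\|^2=12\,(6/5)^{m-1}.
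\]
Given $v\in\mathcal V$, put $\phi=\int_\omega\hat v\dd\eta=\sum_lw_lv_l\in X$ and $\hat v^\flat=\phi\chi$. Then $v^\flat$ has transversal degree $2$, and $b(v^\flat,p)=b(v,p)$. In the present geometry
\[
a(v,v)=a_0(v,v)+d\sum_sR_{ss}^{-2}\|\partial_{\eta_s}\hat v\|^2 .
\]
The Cauchy--Schwarz inequality gives $a_1(\phi,\phi)\le a_0(v,v)$. Since $\phi=\int_\omega(\frac12-\eta_s)\partial_{\eta_s}\hat v\dd\eta$, it also gives $12\|\phi\|^2\le\|\partial_{\eta_s}\hat v\|^2$. Hence $a(v^\flat,v^\flat)\le(6/5)^ma(v,v)$. The second inequality follows from the variational description of $T$.

For sharpness, let $n$ and all the transversal degrees tend to infinity. Choose a continuous $p\ne0$ that vanishes at $0$ and $1$, so that $Jp=0$ and $p^TT[X]p>0$. Theorem~\ref{th:red}, applied to both schemes, shows that $p^TH_np/p^TH_n^\flat p\to(6/5)^m$.
\end{proof}

The number $6/5$ is the classical momentum correction coefficient of the plane Poiseuille profile. In case (b), with exact velocity solves, the standard conjugate gradient estimate guarantees a reduction of the energy error by $10^{-6}$ within five iterations for a channel, and within seven for a duct.

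We finally consider the block circulant preconditioner $\mathcal C_n$ of \cite[\S5]{MSST}, in setting \textbf{P2} with $m=1$. It is a nonsingular Hermitian rank-one correction of the circulant obtained by sampling a function $\mathscr S_{\Delta x}$. In our notation that function is
\[
\mathscr S_{\Delta x}(\theta)=-\frac dc\left(\mathscr J_1(\theta)+\frac5{6\mu}(2-2\cos\theta)\;g\Big((1-\cos\theta)I+\frac{\gamma h^2}6\begin{bmatrix}2&1\\1&2\end{bmatrix}\Big)^{-1}g\right).
\]

\begin{corollary}\label{cor:circ}
Assume \textbf{P2} and $m=1$, with arbitrary transversal degrees. For large $n$ the eigenvalues of $\mathcal C_n^{-1}S_n/\Delta t$ are real, and all but at most nine lie in
\[
\big[\,1-\tfrac65\varepsilon_n,\ \tfrac65(\kappa_++\varepsilon_n)\,\big].
\]
For $n_y=3$ this interval shrinks to the point $1$.
\end{corollary}

\begin{proof}
By \eqref{eq:P2}, the circulant that samples $-c\mathscr S_{\Delta x}$ is the periodic version of $\widehat H(5/6)$. The periodic and nonperiodic forms agree on the velocities supported in $\Omega_1^*,\dots,\Omega_{n-1}^*$. This space has codimension $2$ in the periodic space and $4$ in $X$. The two jump matrices differ only in a principal submatrix of order $2$. By \eqref{eq:restrict}, and counting the rank-one correction,
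\[
\rank\big(\widehat H(5/6)+c\,\mathcal C_n\big)\le2+4+2+1=9 .
\]
By Theorem~\ref{th:red}, the spectrum of $\widehat H(5/6)^{-1}H_n$ lies in the stated interval, whose left end is positive for large $n$. Apply interlacing to the Hermitian matrices $H_n^{-1/2}\widehat H(5/6)H_n^{-1/2}$ and $H_n^{-1/2}(-c\,\mathcal C_n)H_n^{-1/2}$, and take reciprocals.
\end{proof}

\section{Conclusion and perspectives}

The spectral analysis of the quasi-1D staggered DG scheme has been extended to degrees that vary along the pipe and grow with the grid. The Schur complement is asymptotically a convex combination of one-dimensional ones, uniformly in the degrees. This gave its distribution for degrees of small variation and for large longitudinal degrees, as well as degree-independent bounds for one-mode preconditioners.

Several cases are not covered. We have not treated the inlet and outlet rows, the unit penalty in a pipe of variable section, or the full system with transversal velocities. Necessity of the variation condition has been proved only for the linear unit-penalty scheme in a straight channel. It would also be interesting to describe the limit law for randomly chosen transversal degrees, and to design a pressure stabilization that removes the cluster at zero in Theorem~\ref{th:third}.

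\begin{thebibliography}{99}

\bibitem{ABCM} D.~N. Arnold, F.~Brezzi, B.~Cockburn, L.~D. Marini. Unified analysis of discontinuous Galerkin methods for elliptic problems. \emph{SIAM J. Numer. Anal.} 39 (2002), 1749--1779.

\bibitem{BGMS} G.~Barbarino, C.~Garoni, M.~Mazza, S.~Serra-Capizzano. Rectangular GLT sequences. arXiv:2202.00312, 2022.

\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{DFF} M.~Dumbser, F.~Fambri, I.~Furci, M.~Mazza, M.~Tavelli, S.~Serra-Capizzano. Staggered discontinuous Galerkin methods for the incompressible Navier--Stokes equations: spectral analysis and computational results. arXiv:1612.04529, 2016.

\bibitem{FAS} I.~Furci, A.~Adriani, S.~Serra-Capizzano. Block structured matrix-sequences and their spectral and singular value canonical distributions: a general theory. arXiv:2409.06465, 2024.

\bibitem{Landau} H.~J. Landau. On Szeg\H{o}'s eigenvalue distribution theorem and non-Hermitian kernels. \emph{J. Analyse Math.} 28 (1975), 335--357.

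\bibitem{Lub} D.~S. Lubinsky. A new approach to universality limits involving orthogonal polynomials. \emph{Ann. of Math.} 170 (2009), 915--939.

\bibitem{MSST} M.~Mazza, M.~Semplice, S.~Serra-Capizzano, E.~Travaglia. A matrix-theoretic spectral analysis of incompressible Navier--Stokes staggered DG approximation and related solvers. arXiv:2103.11913, 2021. A revised version appeared in \emph{Numer. Math.} 149 (2021), 933--971; our references are to the arXiv version.

\bibitem{PEV} S.~Perotto, A.~Ern, A.~Veneziani. Hierarchical local model reduction for elliptic problems: a domain decomposition approach. \emph{Multiscale Model. Simul.} 8 (2010), 1102--1127.

\bibitem{SKKM} E.~Sande, T.~Koch, M.~Kuchta, K.-A. Mardal. On a robust inf-sup condition for the Stokes problem in slender domains -- with application to preconditioning. arXiv:2510.24590, 2025.

\bibitem{Szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.

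\bibitem{Tilli} P.~Tilli. Locally Toeplitz sequences: spectral properties and applications. \emph{Linear Algebra Appl.} 278 (1998), 91--120.

\bibitem{XXG} Q.~Xin, Y.~Xie, S.~Gong. A geometry-robust Ne\v{c}as-type inequality for Stokes preconditioning. arXiv:2611.11442, 2026.

\end{thebibliography}
\end{document}
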